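# Exact Constants for Non-Root-n Confidence Intervals for Doubly Robust Functionals over Hölder Balls of Non-Integer Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Robins, Li, Tchetgen Tchetgen and van der Vaart constructed rate optimal estimators for a class of doubly robust functionals whose two nuisance regressions have Hölder exponents summing to $s<d/2$. They left open the constants needed for honest confidence intervals. We determine how short such intervals can be in the nonparametric model with bounded data, known radii and known non-integer exponents.

Near every nondegenerate interior law $P$, the worst-case length of an honest equal-tailed interval is asymptotically at least $L(P)n^{-2s/(2s+d)}$, for a constant $L(P)$ that we identify. One procedure attains this bound at all such laws, provided the unknown weighted covariate density meets the smoothness condition of Robins et al. For 95% intervals with unrestricted tails, the two bounds differ by a factor below $1+2\times10^{-6}$. When the exponents are distinct, $L(P)$ is an explicit integral times a universal constant defined by a variational problem. Unlike the second order influence function, the efficient procedure uses the residuals of smoother nuisance functions as control variates for rougher ones.

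## 1 Introduction

Robins, Li, Tchetgen Tchetgen and van der Vaart (2008, 2016a), hereafter RLTV, used higher order influence functions to study doubly robust functionals in models too large for root-$n$ inference. Their class contains the expected conditional covariance, the mean of a response missing at random, and the second moment of a regression function. Each functional involves two regression-type functions $b,p$ and a weighted density $g$ of a $d$-dimensional covariate. These lie in Hölder balls with exponents $\beta_b,\beta_p,\beta_g$ and radii $C_b,C_p,C_g$. Put
$$s=\beta_b+\beta_p,\qquad r=\frac{2s}{2s+d}.$$
For $s<d/2$, the estimator of RLTV (Section 4.1) converges at rate $n^{-r}$ whenever
$$\frac{\beta_g}{2\beta_g+d}>\frac{(1-2r)\max(\beta_b,\beta_p)}{d}.\tag{1}$$
Robins et al. (2009) showed for the first two examples that this rate cannot be improved.

What can be improved is the constant. At the optimal rate the bias and the standard error have the same order, so an honest interval needs a numerical allowance for bias. RLTV (Section 3.2.5) pose the determination of this allowance as an open problem. In its absence they widen their intervals by a small power of $n$.

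We find the smallest possible asymptotic length. Consider $\psi=E\{\mathrm{cov}(Y,A\mid X)\}$, where $b=E(Y\mid X)$, $p=E(A\mid X)$ and $g$ is the density $f$ of $X$. Suppose the data are bounded, the exponents are not integers, $\beta_b\ne\beta_p$, and (1) holds. Allow error probability $\Phi(-z)$ in each tail. Near a nondegenerate interior law, the optimal length is $n^{-r}$ times
$$2\kappa_0z^r(C_bC_p)^{1-r}\left[\int f^{\frac d{d+s}}\left\{\mathrm{var}(Y|x)\,\mathrm{var}(A|x)-\mathrm{cov}^2(Y,A|x)\right\}^{\frac s{d+s}}dx\right]^{\frac{d+s}{d+2s}},\tag{2}$$
where $\kappa_0$ depends only on $(\beta_b,\beta_p,d)$. This quantity plays the part of the semiparametric information bound below the root-$n$ rate.

The squared covariance enters (2) with a minus sign. It enters the variance of the second order influence function with a plus sign. Intervals based on that influence function can therefore be too long by an arbitrarily large factor.

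As far as we know, published optimality results for these functionals in this regime concern rates. Robins et al. (2017), McGrath and Mukherjee (2022) and McClean et al. (2024) give rate optimal estimators. Robins et al. (2016b) and McClean et al. (2024) prove slower-than-root-$n$ central limit theorems. Armstrong and Kolesár (2021) obtain finite sample optimal intervals for treatment effects conditionally on covariates and treatments, which makes the target linear.

Exact constants are known for several quadratic problems in Gaussian models, over classes defined by basis coefficients (Donoho and Nussbaum, 1990; Ermakov, 1990; Ingster and Suslina, 2003; Klemelä, 2006). Over Hölder balls they are known for sup-norm loss, where a single extremal function governs the problem (Korostelev, 1993). Our problem has neither a diagonalizing basis nor a single extremal function.

We borrow convex duality and rescaling from Donoho and Low (1992) and Donoho (1994), and blockwise mixtures from Birgé and Massart (1995) and Robins et al. (2009). Our estimator uses the independent undersmoothed pilots of Newey and Robins (2018) and the hyperbolic truncation of RLTV. The main new step is a filter that localizes a Hölder function while increasing its seminorm by an arbitrarily small factor.

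Section 2 solves a deterministic problem about kernels. Section 3 states the bound and constructs the intervals. Section 4 measures the loss from using projection kernels. The longer proofs are in the Appendix.

Three limitations should be kept in mind. The results are asymptotic, so they do not give the sample size at which coverage becomes accurate, which RLTV also ask for. The constant $\kappa_0$ is characterized as both an infimum and a supremum, but we have no closed form for it. Our procedure is randomized, and is meant to establish attainability.

Below, $\Phi$ is the standard normal distribution function, $c$ is a small positive constant that may change between lines, and $\lesssim$ denotes inequality up to a constant.

## 2 Theory of Optimal Second Order Kernels

For non-integer $\beta>0$ with fractional part $\theta$, let
$$[u]_\beta=\max_{|\nu|=\lfloor\beta\rfloor}\ \sup_{x\ne y}\frac{|\partial^\nu u(x)-\partial^\nu u(y)|}{|x-y|^\theta}.$$
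Vectors and matrices are indexed by $\{b,p,g\}$. For functionals with $b=p$, the index set is $\{b,g\}$ and $p$ is another name for $b$. All exponents $\beta_i$ are non-integers, with fractional parts $\theta_i$.

Write $c_r=r^r(1-r)^{1-r}$. We often use the identity
$$\inf_{\lambda>0}\left(\lambda^sB+\lambda^{-d/2}V\right)=B^{1-r}V^r/c_r.\tag{3}$$
At the minimum the two summands are in the ratio $(1-r):r$.

**Kernels.** Let $\mathcal E$ consist of the pairs $(i,j)$ for which $(\beta_i,\beta_j)$ is $(\beta_b,\beta_p)$ or $(\beta_p,\beta_b)$. A *kernel* is a square integrable matrix function on $[0,1]^d\times[0,1]^d$ that vanishes off $\mathcal E$ and satisfies $K(y,x)=K(x,y)^\top$. Its bias form is
$$\mathcal B_K(u)=\int u_bu_p-\langle u,Ku\rangle,\qquad \langle u,Ku\rangle=\iint u(x)^\top K(x,y)u(y).$$
Let $\mathcal A$ be the set of $u$ with $[u_i]_{\beta_i}\le1$ for all $i$. We consider kernels for which $\mathcal B_K(\mathcal A)$ is bounded. Write $\mu(K)$ for the midpoint of this range and $B(K)$ for half its length.

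Put $D=2\max_i\lfloor\beta_i\rfloor$. Call $K$ *regular* if it is bounded and $\mathcal B_K(u)$ is unchanged when polynomials of degree at most $D$ are added to the components of $u$.

**Priors.** Let $\mathcal A_0$ consist of the $u$ whose components lie in $C_c^\infty((0,1)^d)$ and satisfy
$$[u_i]_{\beta_i}<1,\qquad |\partial^\nu u_i(x)|<\tfrac12\,\mathrm{dist}(x,\text{boundary})^{\theta_i}\quad\text{for }|\nu|=\lfloor\beta_i\rfloor.\tag{4}$$
Given finitely supported laws $\nu_+,\nu_-$ on $\mathcal A_0$, let $\Gamma(x,y)$ be $\frac12(E_{\nu_+}-E_{\nu_-})u(x)u(y)^\top$ with the entries off $\mathcal E$ set to zero. These $\Gamma$ form a convex set $\mathcal G$. Put $\tau(\Gamma)=\int\Gamma_{bp}(x,x)\,dx$.

**Rescaling.** To *place* $u$ or $K$ on a cube of side $h$ is to translate $h^{\beta_i}u_i(\cdot/h)$ or $h^{-d}K(\cdot/h,\cdot/h)$ to that cube. This preserves seminorms and the $L_2$ norm of $K$, and multiplies the bias form by $h^{d+s}$.

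Placing $K$ on each of $j^d$ equal subcubes gives a kernel $K^{(j)}$ with $B(K^{(j)})\le j^{-s}B(K)$. Its $L_2$ norm is $j^{d/2}$ times that of $K$. By (4), placing elements of a fixed finite subset of $\mathcal A_0$ on disjoint cubes gives functions whose seminorms stay below a constant less than one.

**Norms.** For positive definite $\Sigma$, define
$$\|K\|_\Sigma^2=2\iint\mathrm{tr}(K\Sigma K^\top\Sigma),\qquad \|\Gamma\|_{*\Sigma}^2=\tfrac12\iint\mathrm{tr}(\Gamma\Sigma^{-1}\Gamma^\top\Sigma^{-1}).$$
Then
$$\Sigma'\preceq a\Sigma\quad\Longrightarrow\quad\|K\|_{\Sigma'}\le a\|K\|_\Sigma,\qquad\|\Gamma\|_{*\Sigma}\le a\|\Gamma\|_{*\Sigma'}.\tag{5}$$
Call $\Sigma$ *graded* if $\Sigma_{ij}=0$ whenever $\beta_i\ne\beta_j$. For graded $\Sigma$, the map $K\mapsto\Sigma^{1/2}K\Sigma^{1/2}$ preserves the space of kernels, so the two norms are dual on that space.

**Theorem 1 (Kernel Duality Theorem).** *For non-integer exponents and every graded positive definite $\Sigma$,*
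$$\kappa(\Sigma):=\inf_K\frac{B(K)^{1-r}\|K\|_\Sigma^r}{c_r}=\sup_{0\ne\Gamma\in\mathcal G}\frac{\tau(\Gamma)}{\|\Gamma\|_{*\Sigma}^r}\in(0,\infty).$$
*The infimum may be restricted to regular kernels.*

The proof is in the Appendix. Each kernel certifies an upper bound on $\kappa$, and each pair of finite priors certifies a lower bound. By (5), $\kappa$ is continuous in $\Sigma$.

For a scalar kernel $K_0$, let $B_0(K_0)$ be the supremum of $|\int\xi\eta-\iint\xi(x)K_0(x,y)\eta(y)|$ over $[\xi]_{\beta_b}\le1$ and $[\eta]_{\beta_p}\le1$. Define
$$\kappa_0=\inf_{K_0:\,B_0(K_0)<\infty}B_0(K_0)^{1-r}\|K_0\|_2^r/c_r.$$

**Lemma 2.** *If $b$ and $p$ are separate indices and $\Sigma$ is diagonal, then $\kappa(\Sigma)=\kappa_0(\Sigma_{bb}\Sigma_{pp})^{r/2}$.*

**Proof.** For a diagonal matrix $e$ of signs, replacing $K$ by $e_be_p\,eKe$ preserves $B(K)$ and $\|K\|_\Sigma$. Both are convex in $K$, so we may average over $e$. Only the entries $(b,p)$ and $(p,b)$ survive. Now take $K_0=2K_{bp}$. ∎

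## 3 Efficient Intervals for Doubly Robust Functionals

### 3.1 The model

We observe $n$ i.i.d. copies of $O$. Let $H_1,\dots,H_4$ be known bounded functions of $O$, and put
$$H(b,p)=b(X)p(X)H_1+b(X)H_2+p(X)H_3+H_4.$$
The model $\mathcal M$ consists of all laws satisfying the following conditions.

**Ai)** $O$ contains a covariate $X\in[0,1]^d$ with density $f\le c_1$.

**Aii)** The function $g=fE(H_1\mid X)$ is at least $c_0>0$. The functions $b,p$ are defined by $E(\varepsilon_b\mid X)=E(\varepsilon_p\mid X)=0$, where $\varepsilon_b=H_1b(X)+H_3$ and $\varepsilon_p=H_1p(X)+H_2$.

**Aiii)** We have $\|b\|_\infty\le C_b$ and $[b]_{\beta_b}\le C_b$, and likewise for $p$ and $g$.

Throughout, the constants are known, the exponents are not integers, and $s<d/2$. If $H_2=H_3$ we identify $b$ with $p$, including their exponents and radii. Functionals with negative $g$ are covered by changing the sign of $H$. The target is $\psi=E\{H(b,p)\}$, and Aii) gives
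$$E\{H(b^*,p^*)\}-\psi=\int(b^*-b)(p^*-p)g.\tag{6}$$

### 3.2 The efficiency bound

Define
$$W=\left(\frac{\varepsilon_b}{C_bg(X)},\ \frac{\varepsilon_p}{C_pg(X)},\ \frac{H_1}{C_g}\right)^{\!\top},\qquad M(x)=f(x)E(WW^\top\mid X=x),$$
omitting the second coordinate when $b=p$. A law is *nondegenerate* if $M(x)$ is uniformly positive definite. It is *interior* if the bounds in Ai)–Aiii) hold with a positive margin.

Call a matrix $T$ *triangular* if $(T-I)_{ij}=0$ unless $\beta_j>\beta_i$. Such matrices form a group. Subtracting from each $W_i$ its conditional least squares projection on $\{W_j:\beta_j>\beta_i\}$ defines a triangular $T(x)$ for which $\Sigma(x)=TMT^\top$ is graded. We say that $T$ *grades* $M$. Set
$$w(x)=C_bC_p\,g(x)\,\kappa\{\Sigma(x)\},\qquad q=\frac2{2-r},\qquad L_z(P)=2z^r\|w\|_q.$$

For $z>0$, a sequence of possibly randomized intervals $I_n$ is *$z$-honest* if both
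$$\limsup_n\sup_{P\in\mathcal M}P(\psi<\inf I_n)\quad\text{and}\quad\limsup_n\sup_{P\in\mathcal M}P(\psi>\sup I_n)$$
are at most $\Phi(-z)$. Neighborhoods are taken in $\mathcal M$ with respect to total variation.

**Theorem 3.** *Consider the model of Section 3.1, with non-integer exponents and $s<d/2$.*

*(a) Let $P_0$ be nondegenerate and interior. For every $z$-honest sequence, every neighborhood $\mathcal N$ of $P_0$ and every $\ell<L_z(P_0)$,*
$$\liminf_n\sup_{P\in\mathcal N}P(|I_n|>\ell n^{-r})>0.$$

*(b) Suppose (1) holds. There is a single $z$-honest sequence such that, for every nondegenerate $P_0$ and every $\ell>L_z(P_0)$, some neighborhood $\mathcal N$ of $P_0$ satisfies*
$$\sup_{P\in\mathcal N}P(|I_n|>\ell n^{-r})\to0.$$
*Moreover, $\limsup_n\sup_{P\in\mathcal M}P(\psi\notin I_n)\le\Phi(-z)+\Phi(-3z)$.*

**Remark (unrestricted tails).** Let $\alpha<1/2$. An ordinary honest $1-\alpha$ interval is $z$-honest for $\Phi(-z)=\alpha$, so (a) applies to it. Part (b) supplies such an interval if we use $z'$ with $\Phi(-z')+\Phi(-3z')=\alpha$. For $\alpha=0.05$ we have $z\approx1.644854$ and $z'\approx1.644858$. The ratio $(z'/z)^r$ of the two bounds is below $1+2\times10^{-6}$.

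Let $\tilde\varepsilon_b,\tilde\varepsilon_p$ be the residuals of $\varepsilon_b,\varepsilon_p$ after the projections just described. Lemma 2 gives an explicit form of the bound.

**Corollary 4.** *Suppose $b$ and $p$ are separate and $\Sigma(x)$ is diagonal, as it always is when the three exponents are distinct. Put $v=f^2E(\tilde\varepsilon_b^2\mid X)E(\tilde\varepsilon_p^2\mid X)$. Then*
$$L_z(P)=2\kappa_0z^r(C_bC_p)^{1-r}\left(\int g^{\frac{d-2s}{d+s}}\,v^{\frac s{d+s}}\right)^{\frac{d+s}{d+2s}}.$$

**Example 1: Expected conditional covariance.** Here $(H_1,H_2,H_3,H_4)=(1,-A,-Y,AY)$, and $H_1$ is conditionally orthogonal to both residuals. If $\beta_b\ne\beta_p$, then $v/f^2$ is the determinant of the conditional covariance matrix of $(Y,A)$. This gives (2).

**Example 2: A mean under missingness at random.** Let $A$ indicate that $Y$ is observed. Put $\pi=P(A=1\mid X)$ and $\sigma^2=\mathrm{var}(Y\mid A=1,X)$. Taking $(H_1,H_2,H_3,H_4)=(A,-1,-AY,0)$ gives $\psi=-EY$, $p=1/\pi$ and $g=f\pi$.

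The residual $\varepsilon_b$ is orthogonal to $\varepsilon_p$ and $H_1$. The residual of $\varepsilon_p=A/\pi-1$ after projection on $A$ is $A-1$. Hence
$$v=f^2\sigma^2(1-\pi)\ \text{ if }\beta_g<\beta_p,\qquad v=f^2\sigma^2\pi(1-\pi)\ \text{ if }\beta_g>\beta_p.$$
So additional smoothness of $g$ can improve the constant after it has ceased to improve the rate.

Theorem 3 also covers tied exponents, as well as $E\{b^2(X)\}$ and $E\{\mathrm{var}(Y\mid X)\}$, through the general $\kappa(\Sigma)$.

### 3.3 Construction of the intervals

Assume (1). All stochastic orders in this subsection are uniform over $\mathcal M$.

**Samples and grids.** Draw four independent Poisson subsamples. Three training samples have mean size $n/\log n$ each, and the main sample has mean size $n_1=n-4n/\log n$. The $n$ observations suffice with probability tending to one.

Put $\beta^*=\max(\beta_b,\beta_p)$. By (1), we can choose $\eta$ with
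$$1-2r<\eta d<2(1-2r),\qquad\eta\beta^*<\beta_g/(2\beta_g+d).$$
Let $h\asymp n^{-2/(2s+d)}\log n$ be dyadic, and let $J=\lfloor\eta\log_2n\rfloor$. For $0\le j\le J$, level $j$ is the partition into $k_j=h_j^{-d}$ cubes of side $h_j=2^{J-j}h$. Thus
$$n^{2r+c}\le k_0\le n^{1-c}.$$
We call the cubes of level $0$ *cells* and those of level $J$ *blocks*. Block $Q$ has center $x_Q$.

**Lemma 5.** *One training sample yields $\hat g\in[c_0,C_g]$ such that $2^{J\beta^*}\|\hat g-g\|_\infty\le n^{-c}$ with probability tending to one. Each of the other two yields a pair $(\hat b_t,\hat p_t)$, $t=1,2$. These are uniformly bounded, are polynomials of degree at most $D/2$ on each cell, and are independent across cells. They satisfy*
$$\|E\hat b_t-b\|_\infty\lesssim h_0^{\beta_b},\qquad\|\hat b_t-b\|_\infty=o_P(1),$$
*and likewise for $\hat p_t$.*

We condition on a value of $\hat g$ satisfying this bound, and write $\hat g_Q=\hat g(x_Q)$.

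**A preliminary third order estimator.** Let $\hat\Pi_j$ be the $L_2(\hat g)$ projection on piecewise polynomials of degree at most $D$ at level $j$. Put $D_0=\hat\Pi_0$ and $D_j=\hat\Pi_j-\hat\Pi_{j-1}$, with kernels $D_j(x,y)$ relative to $\hat g(y)\,dy$.

Thin the main sample into three independent parts. Let $\mathbb P_1,\mathbb P_2,\mathbb P_3$ be their counting measures divided by $n_1/3$. Define
$$U_i(x)=\mathbb P_1[D_i(x,X)(H_1\hat b_1+H_3)],\qquad V_j(x)=\mathbb P_2[D_j(x,X)(H_1\hat p_2+H_2)],$$
$$\hat\psi_0=\mathbb P_3H(\hat b_1,\hat p_2)-\sum_{i\le J}\int U_iV_i\hat g+\sum_{i+j\le J}\left\{\mathbb P_3[H_1U_iV_j]-\int U_iV_j\hat g\right\}.$$
Let $\Pi$ be the Lebesgue projection on blockwise polynomials of degree at most $D$, and let $\Pi^\perp=I-\Pi$.

**Lemma 6.** $\displaystyle\hat\psi_0=\psi+\sum_Qg(x_Q)\int_Q\Pi^\perp b\,\Pi^\perp p+o_P(n^{-r}).$

Thus $\hat\psi_0$ has negligible noise, and the constant is decided by how we estimate the remaining sum.

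**The efficient correction.** A *tuning* consists of a number $\epsilon>0$, a fixed dyadic partition, and a triple $(K,T,\lambda)$ on each cube of the partition. Here $K$ is regular, $T$ is triangular and $\lambda>0$.

Divide each block $Q$ into equal subcubes of side $h_Q\sim\lambda n^{-2/(2s+d)}$, and place $K$ on each. Subtract the kernel of the form $\int_Q\Pi u_b\,\Pi u_p$, and call the result $K_Q$. On $Q$, let $\hat W^{(t)}$ be $W$ with $(\hat b_t,\hat p_t,\hat g_Q)$ in place of $(b,p,g)$. Summing over the main-sample points in $Q$, set
$$S_Q=\frac{C_bC_p\hat g_Q}{n_1^2}\sum_{l\ne l'}(T\hat W^{(1)}_l)^\top K_Q(X_l,X_{l'})\,T\hat W^{(2)}_{l'}.$$
With $a_Q=C_bC_p\hat g_Q|Q|h_Q^s$, define
$$\hat\psi=\hat\psi_0-\sum_Q\{S_Q+a_Q\mu(K)\},\qquad\hat B=\sum_Qa_QB(K),\qquad\hat\sigma^2=\sum_QS_Q^2.$$
The interval for this tuning is
$$\hat\psi\pm\left\{\max(\hat B,z\hat\sigma)+z\hat\sigma+\epsilon n^{-r}\right\}.\tag{7}$$

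**Lemma 7.** *Fix a tuning. There are bounded nonrandom $t_n(P),B_n(P),\sigma_n(P)$ with $|t_n|\le B_n$ such that:*

*(i) $n^r\hat B=B_n+o_P(1)$ and $n^r\hat\sigma=\sigma_n+o_P(1)$.*

*(ii) Along any sequence of laws with $(t_n,\sigma_n)\to(t,\sigma)$, $n^r(\hat\psi-\psi)$ converges in law to $N(t,\sigma^2)$.*

*(iii) If $P_n\to P_0$ in total variation, then, with $g$ and $M$ those of $P_0$,*
$$B_n\to C_bC_p\int g\lambda^sB(K),\qquad\sigma_n^2\to(C_bC_p)^2\int g^2\lambda^{-d}\|K\|_{TMT^\top}^2.$$

**Proof of Theorem 3(b).** *Coverage.* Let $|t|\le B$. A $N(t,\sigma^2)$ variable leaves $\pm\{\max(B,z\sigma)+z\sigma+\epsilon\}$ on a given side with probability at most $\Phi(-z)$. The total probability of leaving increases with $|t|$. Taking $|t|=\max(B,z\sigma)$ bounds it by $\Phi(-z)+\Phi(-3z)$. Lemma 7 and passage to subsequences therefore give the coverage claims for each fixed tuning.

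*Length.* Fix a nondegenerate $P_0$. Average $g$ and $M$ over the cubes of a dyadic partition to get $\bar g$ and $\bar M$, and compute $\bar w$ from them. On each cube take the $T$ that grades $\bar M$, and a regular $K$ nearly attaining $\kappa(T\bar MT^\top)$. Given $a>0$, choose $\lambda$ so that
$$C_bC_p\bar g\lambda^{-d/2}\|K\|_{T\bar MT^\top}=a\bar w^{q/2}.$$
Since $1-qr/2=(1-r)q$, the quantity $C_bC_p\bar g\lambda^sB(K)$ is then arbitrarily close to $(c_ra^{-r})^{1/(1-r)}\bar w^q$.

Now refine the partition. By (5) and bounded convergence, the limits of $B_n$ and $\sigma_n$ in Lemma 7(iii) approach
$$B=(c_ra^{-r})^{1/(1-r)}\int w^q,\qquad\sigma=a\Big(\int w^q\Big)^{1/2}.$$
Choose $a$ so that $B:z\sigma=(1-r):r$. Then $B>z\sigma$, and (3) gives $B+z\sigma=z^r\|w\|_q$. Hence some tuning has limiting normalized length arbitrarily close to $L_z(P_0)$.

By (5), a countable list of tunings suffices for all $P_0$. Use rational $T,\lambda,\epsilon$ and a minimizing sequence of kernels for each rational graded $\Sigma$.

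*Selection.* Among the first $m$ tunings, choose the one that minimizes $n^r$ times the length of (7) plus $\zeta_j$. Here $\zeta_1,\dots,\zeta_m$ are independent uniform variables on $[0,1/m]$, independent of the data.

Fix $m$. The normalized lengths are within $o_P(1)$ of nonrandom numbers, and the $\zeta_j$ have bounded densities. So, with probability tending to one uniformly, the selected index equals one that is independent of the data. The coverage claims thus hold for each $m$, and hence for some $m_n\to\infty$.

The selected normalized length eventually exceeds that of any fixed tuning by at most $1/m_n$. Lemma 7(iii), applied to one good tuning, provides the neighborhood $\mathcal N$. ∎

## 4 Inefficiency of Projection Kernels

The second order kernels of RLTV are orthogonal projections. No choice of basis brings such a kernel close to $\kappa_0$.

**Theorem 8.** *Let $\Pi_k$ be an orthogonal projection of rank $k$ in $L_2([0,1]^d)$ with $B_0(\Pi_k)<\infty$. Then*
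$$B_0(\Pi_k)^{1-r}k^{r/2}/c_r\ge\gamma_r\kappa_0,\qquad\gamma_r=2^{-r/2}q^{1/q}.$$
*For $0<r<1/2$ we have $\gamma_r^{1/r}>1.08$.*

**Proof.** The tiled kernel $\Pi_k^{(j)}$ is an orthogonal projection of rank $kj^d$. Hence the Hilbert–Schmidt inner product of $\Pi_k^{(j)}$ and $\Pi_k^{(j')}$ is at most $k\min(j,j')^d$.

Let $Z,Z'$ be i.i.d. with $P(Z>t)=t^{-(d+s)}$ for $t\ge1$. Then $EZ^{-s}=1/q$ and $E\min(Z,Z')^d=2/q$. The kernel $K_m=E\,\Pi_k^{(\lceil mZ\rceil)}$ therefore satisfies
$$B_0(K_m)\le m^{-s}B_0(\Pi_k)/q,\qquad\|K_m\|_2^2\le\{2/q+o(1)\}km^d.$$
Insert it in the definition of $\kappa_0$ and let $m\to\infty$. Finally, $\gamma_r^{1/r}$ decreases in $r$, and at $r=1/2$ it equals $2^{-1/2}(4/3)^{3/2}>1.08$. ∎

**Example 1 continued.** Suppose $f\equiv1$ and $\beta_b\ne\beta_p$. Let the conditional standard deviations $\sigma_Y,\sigma_A$ and correlation $\rho$ be constant. At the true nuisance functions, the second order term of RLTV has variance $(1+\rho^2)\sigma_Y^2\sigma_A^2k/\{n(n-1)\}$. If its bias allowance is the largest truncation bias over the two seminorm balls, the half-length is at least
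$$C_bC_pB_0(\Pi_k)+z\sigma_Y\sigma_A\sqrt{(1+\rho^2)k}\,/\,n.$$
By (3) and Theorem 8, this exceeds the efficient half-length by a factor of at least
$$\gamma_r\left(\frac{1+\rho^2}{1-\rho^2}\right)^{r/2},$$
whatever the basis and the value of $k$. In terms of sample size, the factor is more than $1.08\{(1+\rho^2)/(1-\rho^2)\}^{1/2}$.

**Remark.** The unbounded gain requires unequal exponents. If $\beta_b=\beta_p$, apply Theorem 1 with $\nu_-$ concentrated at zero and $\nu_+$ at $(\Sigma_{bb}^{1/2}\xi,\Sigma_{pp}^{1/2}\xi,0)$, for a small bump $\xi$. Then $\|\Gamma\|_{*\Sigma}$ is proportional to $1/(1+\rho)$. So the bound stays away from zero as $\rho\uparrow1$, whereas (2) tends to zero.

## 5 Appendix

### Proof of Theorem 1

Write $\kappa^\circ$ for the supremum, and omit $\Sigma$ from the norms.

*Step 1: $\kappa^\circ\le\kappa$.* Given $\Gamma$, place independent draws from $\nu_+$, each multiplied by an independent random sign, on $a^d$ equal subcubes. Do the same with $\nu_-$. The resulting priors live on $\mathcal A$. For them, $\tau$ is multiplied by $a^{-s}$ and the dual norm by $a^{-s-d/2}$.

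Half the difference of their means of $\mathcal B_{K^{(j)}}$ is at most $j^{-s}B(K)$. Therefore
$$\tau(\Gamma)\le(a/j)^sB(K)+(a/j)^{-d/2}\|K\|\,\|\Gamma\|_*.$$
Optimizing over $a/j$ by (3) proves the inequality. A polynomial projection shows that $\kappa<\infty$. Taking $u_b=u_p\ne0$ under $\nu_+$ and $u=0$ under $\nu_-$ shows that $\kappa^\circ>0$.

*Step 2: a kernel for $\mathcal A_0$.* We use the minimax theorem of Fan (1953) in the following form. Let a function on a product of two convex sets be affine in each argument. If the first set is compact and the function is continuous in that argument, the minimum over the first set and the supremum over the second commute.

Apply this to $\tau(\Gamma)-\langle K,\Gamma\rangle$ on the weakly compact ball $\|K\|\le N$. It gives $K^\circ$ with $\|K^\circ\|\le N$ whose bias form has half-range over $\mathcal A_0$ at most
$$\sup_{\Gamma\in\mathcal G}\{\tau(\Gamma)-N\|\Gamma\|_*\}\le\sup_{y\ge0}(\kappa^\circ y^r-Ny)=b_*N^{-2s/d},\qquad b_*^{1-r}=c_r\kappa^\circ.$$
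Take $N=R^{d/2}$ for a large integer $R$, and place everything on $\Omega=[0,R]^d$. There the norm is at most $R^{d/2}$ and the half-range is at most $b_*R^d$. Since $\mathcal A_0$ is uniformly bounded, we may take $K^\circ$ bounded at the cost of factors $1+1/R$ in these two bounds.

*Step 3: the filter.* Choose a smooth $\phi$, supported in the unit ball, with Fourier transform $1-(1-\hat\phi_0^2)^{D+1}$. Here $\phi_0$ is a smooth even probability density with small support. Then $0\le\hat\phi\le1$, and convolution with $\phi$ reproduces polynomials of degree at most $D$.

For $l=1,\dots,m$, let $G_l$ be convolution with $t_l^{-d}\phi(\cdot/t_l)$, where $t_l=2^{m+l}$. Put $G=m^{-1}\sum_lG_l$ and $u'=u-Gu$, extending $u$ by zero outside $\Omega$.

Let $u\in\mathcal A$, and let $y=\partial^\nu u_i$ with $|\nu|=\lfloor\beta_i\rfloor$. Write $\theta=\theta_i$. On the inner cube at distance $t_m$ from the boundary,
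$$|y-G_ly|\lesssim t_l^\theta,\qquad|\nabla G_ly|\lesssim t_l^{\theta-1}.$$
So the increment of $y-G_ly$ over a distance $t$ is at most
$$t^\theta\left[1+C\min\{(t/t_l)^{1-\theta},(t_l/t)^\theta\}\right].$$
Because $0<\theta<1$, the sum of these minima over $l$ is bounded uniformly in $t$ and $m$. Hence $[u_i']_{\beta_i}\le1+C/m$ on the inner cube. By Taylor's theorem, the derivatives of $u_i'$ up to order $\lfloor\beta_i\rfloor$ are bounded there by a constant that depends on $m$ but not on $u$ or $R$.

Let $\chi:\Omega\to[0,1]$ be smooth, equal to zero within $\sqrt R$ of the boundary, and equal to one beyond $2\sqrt R$. Choose it with derivatives of order $j$ of size $O(R^{-j/2})$. Put $Fu=\chi u'$.

By Leibniz's rule, $[(Fu)_i]_{\beta_i}\le1+C/m+o(1)$ as $R\to\infty$. On the support of $Fu$, the distance bound in (4) holds with a margin for large $R$. After mollification we conclude that $Fu/(1+2C/m)$ is a uniform limit of elements of $\mathcal A_0$. Also, $F$ is a contraction on $L_2$, because $0\le\hat\phi\le1$.

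*Step 4: a kernel for $\mathcal A$.* Let $\Pi_1$ project on polynomials of degree at most $D$ on each unit cube of $\Omega$, and let $u''=u-\Pi_1u$. Define $K$ by
$$\langle u,Ku\rangle=\langle Fu,K^\circ Fu\rangle+\int\chi^2(u_bu_p-u_b'u_p')+\int(1-\chi^2)(u_bu_p-u_b''u_p'').$$
Each of the three terms has a bounded kernel, and their norms are as follows.

- The first has norm at most $\|K^\circ\|$.
- The second equals $\int\chi^2\{u_b\,Gu_p+(Gu_b)u_p'\}$. Its norm is $O(2^{-md/2}R^{d/2})$.
- The third expands in the same way with $\Pi_1$ in place of $G$. It involves $O(R^{d-1/2})$ unit cubes, so its norm is $o(R^{d/2})$.

Furthermore,
$$\mathcal B_K(u)=\mathcal B_{K^\circ}(Fu)+\int(1-\chi^2)u_b''u_p''.$$
This shows that $K$ is regular. The last integral is $O(R^{d-1/2})$ on $\mathcal A$. Returning to the unit cube, we obtain
$$B(K)\le\{(1+2C/m)^2b_*+o(1)\}R^{-s},\qquad\|K\|\le\{1+O(2^{-md/2})+o(1)\}R^{d/2}.$$
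Letting $R\to\infty$ and then $m\to\infty$ gives $\kappa\le b_*^{1-r}/c_r=\kappa^\circ$. ∎

### Proof of Theorem 3(a)

*Step 1: tilts.* Let $W,M,b,p,g$ refer to $P_0$. For a uniformly small vector function $e$, put
$$t=e(X)^\top M(X)^{-1}W,\qquad Z=1+E_{P_0}t,\qquad dP_e=Z^{-1}(1+t)\,dP_0.$$
Since $fE(tW\mid X)=e$, the nuisance functions $b',p',g'$ of $P_e$ are
$$Zg'=g+C_ge_g,\qquad b'=b-\frac{C_bg\,e_b}{g+C_ge_g},\qquad p'=p-\frac{C_pg\,e_p}{g+C_ge_g}.\tag{8}$$

Dilate $b,p,g$ slightly about the center of the cube and mollify them. This gives uniformly close $C^\infty$ functions that obey the same bounds. By (8), these belong to a tilt of $P_0$ with small $e$, up to the factor $Z$ in $g$. The matrix $M$ changes uniformly little, and hence so does $L_z$. We may therefore assume that $b,p,g$ are $C^\infty$.

*Step 2: priors.* Average $g$ and $M$ over a fine dyadic partition, as in the proof of part (b). On each cube take the $T$ that grades $\bar M$, and a $\Gamma$ nearly attaining the supremum in Theorem 1. For $z_0$ slightly below $z$, choose $\lambda$ so that
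$$\lambda^{s+d/2}\|\Gamma\|_{*T\bar MT^\top}=z_0\,\bar w^{q/2}\Big(\int\bar w^q\Big)^{-1/2}.$$
We have $r(s+d/2)=s$ and $1+qr/2=q$. So (5) and bounded convergence allow us to arrange that
$$\vartheta^2:=\int\lambda^{2s+d}\|\Gamma\|_{*TMT^\top}^2<z^2,\qquad 2C_bC_p\int g\lambda^s\tau(\Gamma)>\ell.\tag{9}$$

We modify $\nu_\pm$ in three ways, none of which changes $\Gamma$.

- Set to zero any coordinate whose exponent is neither $\beta_b$ nor $\beta_p$.
- If $\beta_b\ne\beta_p$, let $\iota$ reverse the signs of the coordinates with exponent $\beta_p$. Replace $\nu_+$ by $(\nu_++\iota\nu_-)/2$, and $\nu_-$ by the image of this law under $\iota$.
- Multiply $u$ by an independent random sign.

A monomial in values of $u$ can now have different means under $\nu_+$ and $\nu_-$ only if it has even degree and contains a factor $u_i(x)u_j(y)$ with $(i,j)\in\mathcal E$.

In this proof let $h=n^{-2/(2s+d)}$. Cut each cube into equal blocks $Q$ of side $h_Q\sim\lambda h$. Place independent draws from $\nu_+$ on all blocks, or from $\nu_-$ on all blocks. Call the resulting function $y$, and use the tilt $e=T^{-1}y$. Then
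$$t=y(X)^\top a,\qquad a=T^{-\top}M^{-1}W,\qquad fE(aa^\top\mid X)=(TMT^\top)^{-1}.$$

*Step 3: these laws lie in $\mathcal N$.* The matrix $T^{-1}$ is triangular, so $e_i-y_i$ involves only coordinates with larger exponents. Thus, by (8), $b'-b+C_by_b$ is, in the coordinates of each block, $h^{\beta_b}$ times a compactly supported function whose derivatives of every fixed order are $o(1)$. It follows that $[b'-b]_{\beta_b}$ stays below a constant less than $C_b$. The derivatives of $b'-b$ of order $\lfloor\beta_b\rfloor$ are $O(h^{\theta_b})$.

At distances below $\sqrt h$, the Hölder quotient of the smooth function $b$ is $o(1)$. At larger distances, that of $b'-b$ is $o(1)$. Hence $[b']_{\beta_b}\le C_b$ for large $n$. The same argument applies to $p'$ and $g'$, since $Z\to1$ uniformly. The remaining constraints, and closeness to $P_0$, follow from $\|t\|_\infty\to0$.

*Step 4: values of the functional.* By (6),
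$$\psi(P_e)=E_{P_e}H(b,p)-\int(b'-b)(p'-p)g'.$$
The first term differs from $\psi(P_0)$ by $Z^{-1}$ times a sum of $O(h^{-d})$ independent centered variables of size $O(h^d)$. This difference is $o_P(n^{-r})$.

The integral equals $C_bC_p\int y_by_pg+o(n^{-r})$. By the law of large numbers, $\psi$ concentrates under each prior within $o_P(n^{-r})$ of a nonrandom point. The two points are $2n^{-r}C_bC_p\int g\lambda^s\tau(\Gamma)$ apart.

*Step 5: the likelihood ratio.* Choose $\epsilon>0$ with $\vartheta_1=(1+\epsilon)\vartheta<z$, and let $n'=(1+\epsilon)n$. Observe a Poisson process with intensity $n'(1+t)\,dP_0$. With probability tending to one it has at least $n$ points. Given their number they are i.i.d. from $P_e$, so $I_n$ can be computed from this experiment.

Under either mixture the blocks are independent. Relative to intensity $n'dP_0$, a block containing $m$ points has density
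$$\mathcal L_\pm=E_{\nu_\pm}\Big[e^{-\bar t}\prod_{l\le m}\{1+t(O_l)\}\Big],\qquad\bar t=n'E_{P_0}[t\,1_Q(X)].$$
Put $\varrho=nh^d$, which tends to zero. Coordinate $i$ contributes $O(h^{\beta_i})$ to $t$ and $O(\varrho h^{\beta_i})$ to $\bar t$.

Expand the exponential and the product, and use the property of monomials from Step 2. For $m\le1$ this gives $|\mathcal L_+-\mathcal L_-|\lesssim h^s\varrho^{2-m}$. For $m\ge3$ it gives $|\mathcal L_+-\mathcal L_-|\le C^mh^s$. For $m=2$, with $\Gamma$ read in the coordinates of the block,
$$\mathcal L_+-\mathcal L_-=2h_Q^s\,a_1^\top\Gamma(X_1,X_2)a_2+O(\varrho h^s).$$
In addition, $\mathcal L_-\ge2^{-m-1}$ for large $n$, and $\mathcal L_-=1+o(1)$ for $m\le2$. The reference probability of $m$ points is at most $(C\varrho)^m/m!$.

Let $\Delta_Q=\mathcal L_+/\mathcal L_--1$. These variables are independent and centered under the minus mixture. Since $h^{-d}h^{2s}\varrho^2=1$, only $m=2$ contributes in the limit, and
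$$\sum_QE_-\Delta_Q^2\to4\vartheta_1^2,\qquad\sum_QE_-|\Delta_Q|^3=O(h^s).$$
The first limit is a Riemann sum when $M^{-1}$ is continuous, and follows in general by $L_1$ approximation.

Lyapunov's theorem and the expansion of $\log(1+\Delta_Q)$ show that the log likelihood ratio tends in law to $N(-2\vartheta_1^2,4\vartheta_1^2)$. The least sum of the two testing errors is the mean of the minimum of one and the likelihood ratio. It therefore tends to $2\Phi(-\vartheta_1)$.

*Step 6: conclusion.* We may assume $\ell>0$. Let $[x_n,x_n']$ have length $\ell n^{-r}$ and be centered between the two points of Step 4. By (9), those points lie outside it by a margin of order $n^{-r}$. Decide for the higher point if $\inf I_n>x_n$.

Under the lower prior, this test errs with probability at most $\Phi(-z)+o(1)$. Under the higher prior, an error forces either $\sup I_n\le x_n'$ or $|I_n|>\ell n^{-r}$. The first of these has probability at most $\Phi(-z)+o(1)$. Hence
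$$\liminf_n\sup_{P\in\mathcal N}P(|I_n|>\ell n^{-r})\ge2\Phi(-\vartheta_1)-2\Phi(-z)>0.\qquad∎$$

### Proof of Lemma 5

Project the normalized measure $\sum_lH_{1,l}\delta_{X_l}$ on piecewise polynomials over cubes of side of order $n^{-1/(2\beta_g+d)}$, and clip the result to $[c_0,C_g]$. Taylor's theorem, Bernstein's inequality and a union bound give uniform error $n^{-\beta_g/(2\beta_g+d)}$, up to a power of $\log n$. The choice of $\eta$ yields the claim for $\hat g$.

To estimate $b$, thin a training sample into $m=\lceil\log^2n\rceil$ parts, each of mean size $n_*$. Note that $n_*h_0^d\ge n^c$. On a given cell, let $\varphi$ be a basis of the polynomials of degree at most $D/2$, orthonormal for the uniform law. Starting from $\alpha_0=0$, set
$$\alpha_j=\alpha_{j-1}-\frac1{C_gn_*h_0^d}\sum_l\varphi(X_l)\{H_{1,l}\varphi(X_l)^\top\alpha_{j-1}+H_{3,l}\},$$
where the sum runs over the points of part $j$ in the cell.

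Let $\varphi^\top\alpha^*$ be the $L_2(g)$ projection of $b$ on the cell. It is uniformly within $O(h_0^{\beta_b})$ of $b$. The cell average $\Lambda$ of $g\varphi\varphi^\top$ has spectrum in $[c_0,C_g]$. The errors $e_j=\alpha_j-\alpha^*$ satisfy
$$e_j=(I-\Lambda/C_g)e_{j-1}+\zeta_j,$$
where $\zeta_j$ is centered given the past. Moment bounds for Poisson sums give $\|\zeta_j\|_{L_a}\le C_an^{-c}(1+\|e_{j-1}\|_{L_a})$ for every $a\ge2$, with $c$ independent of $a$.

Hence $|Ee_m|\lesssim(1-c_0/C_g)^m$ and $\|e_m\|_{L_a}\lesssim n^{-c}$. Use $\varphi^\top\alpha_m$ as the estimate, replacing it by zero if its supremum on the cell exceeds $C_b+1$. Since $a$ is arbitrary, this changes the mean by less than any power of $n^{-1}$. A union bound over cells gives uniform consistency. The construction for $p$ uses $H_2$ in place of $H_3$. Both use only the points in the cell, which gives independence across cells. ∎

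### Proof of Lemma 6

*Variance.* Given the pilots, a statistic $(\mathbb P_1\otimes\mathbb P_2\otimes\mathbb P_3)\phi$ has variance
$$\sum_{\emptyset\ne S\subseteq\{1,2,3\}}(3/n_1)^{|S|}\,E\big[E(\phi\mid O_S)^2\big].$$
The kernel $D_i(x,y)$ is $O(k_i)$, and it vanishes unless $x$ and $y$ share a cube of level $\max(i-1,0)$. So the third order term indexed by $(i,j)$ has variance
$$O\{n^{-1}+(k_i+k_j)n^{-2}+k_ik_jn^{-3}\}.$$
The second order term indexed by $i$ has variance $O(n^{-1}+k_in^{-2})$.

For $i+j\le J$ we have $k_ik_j\le k_0k_J$. Also $\sum_i(J-i+1)k_i^{1/2}\lesssim k_J^{1/2}$. The total conditional standard deviation is therefore at most a constant times
$$J^2n^{-1/2}+\frac{k_J^{1/2}}n\left\{1+J^2(k_0/n)^{1/2}\right\}=o(n^{-r}),$$
because $k_J^{1/2}/n\asymp n^{-r}(\log n)^{-d/2}$.

The conditional mean is a sum over cells of independent terms of size $O(J^2/k_0)$. Its variance over the pilots is $O(J^4/k_0)=o(n^{-2r})$.

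*Mean.* Write $g=(1+\delta)\hat g$, $u=E\hat b_1-b$ and $v=E\hat p_2-p$. Use the inner product of $L_2(\hat g)$. By (6) and the independence of the two pilots,
$$E\hat\psi_0-\psi=\langle u,(1+\delta)v\rangle-\langle\hat\Pi_J(1+\delta)u,\hat\Pi_J(1+\delta)v\rangle+\sum_{i+j\le J}\langle D_i(1+\delta)u,\delta D_j(1+\delta)v\rangle.$$
The terms containing $\delta$ at least twice total $O(J^2\|\delta\|_\infty^2h_0^s)$, which is $O(n^{-c}h^s)$ by Lemma 5.

Next, $\|D_iu\|\lesssim h_i^{\beta_b}$. For $i=0$ this is Lemma 5, and for $i\ge1$ it follows from $D_iu=-D_ib$. Similarly $\|D_jv\|\lesssim h_j^{\beta_p}$. Adding the missing terms $\langle D_iu,\delta D_jv\rangle$ with $i,j\le J$ and $i+j>J$ thus costs
$$O(J^2\|\delta\|_\infty2^{J\beta^*}h^s)=O(n^{-c}h^s).$$

What remains collapses to $\langle\hat\Pi_J^\perp u,(1+\delta)\hat\Pi_J^\perp v\rangle=\int g\,\hat\Pi_J^\perp b\,\hat\Pi_J^\perp p$. On each block, both $g$ and $\hat g$ equal $g(x_Q)\{1+O(n^{-c})\}$. Therefore $\hat\Pi_J^\perp b=\Pi^\perp b-\hat\Pi_J\Pi^\perp b$ is within $O(n^{-c}h^{\beta_b})$ of $\Pi^\perp b$ in $L_2$, and likewise for $p$. Since $n^{-c}h^s=o(n^{-r})$, the lemma follows. ∎

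### Proof of Lemma 7

*Mean.* By construction,
$$\langle u,K_Qu\rangle=\int_Q\Pi^\perp u_b\,\Pi^\perp u_p-\mathcal B_Q(u),\tag{10}$$
where $\mathcal B_Q$ is the sum of the bias forms over the subcubes of $Q$. Since $K$ is regular and $K_Q$ is symmetric, $K_Q$ annihilates polynomials of degree at most $D$ in each argument. Its operator norms on $L_2$ and $L_\infty$ are bounded.

Take $u=(-b/C_b,-p/C_p,g/C_g)\in\mathcal A$. Let $b_Q$ and $g_Q$ be the Taylor polynomials of $b$ and $g$ at $x_Q$. On $Q$,
$$(E\hat b_t-b)g=(E\hat b_t-b_Q)g_Q-(b-b_Q)g+O(h_0^{\beta_b}h^{\beta_g}).$$
The first term is a polynomial of degree at most $D$. The last is $O(n^{-c}h^{\beta_b})$, because $h\le n^{-1/d}$ and $\eta\beta^*<\beta_g/d$. The same holds for $p$.

So, after averaging over the pilots, coordinate $i$ of $fE(\hat W^{(t)}\mid X)$ equals $u_i$ plus a polynomial plus $O(n^{-c}h^{\beta_i})$. Multiplication by the triangular matrix $T$ preserves this property. The two pilots are independent, so
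$$E\sum_QS_Q=C_bC_p\sum_Qg(x_Q)\langle u,K_Qu\rangle+o(n^{-r}).$$
The conditional mean given the pilots is a sum of independent cell terms of size $O(1/k_0)$. It differs from this value by $O_P(k_0^{-1/2})=o_P(n^{-r})$.

Define
$$t_n=n^rC_bC_p\sum_Qg(x_Q)\{\mathcal B_Q(u)-|Q|h_Q^s\mu(K)\},\qquad B_n=n^rC_bC_p\sum_Qg(x_Q)|Q|h_Q^sB(K).$$
Then $|t_n|\le B_n$ and $n^r\hat B=B_n+o_P(1)$. Lemma 6 and (10) give
$$n^r(\hat\psi-\psi)=t_n-n^r\sum_Q\{S_Q-E(S_Q\mid\text{pilots})\}+o_P(1).$$

*Fluctuations.* Given the pilots, the $S_Q$ are independent. Their first order projections contribute $O(1/n)$ to the total variance. In the second order contribution, uniform consistency lets us replace $\hat W^{(t)}$ by $W$. Hence $n^{2r}$ times the conditional variance is $\sigma_n^2+o_P(1)$, where
$$\sigma_n^2=2n^{2r-2}(C_bC_p)^2\sum_Qg(x_Q)^2\iint\mathrm{tr}\{K_Q\,TM(y)T^\top K_Q^\top\,TM(x)T^\top\}\,dx\,dy.$$

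If $Q$ contains $N$ points, then $|S_Q|\lesssim n^{-2r}N(N-1)$. Since $nh^d\to0$,
$$\sum_QE(S_Q^4\mid\text{pilots})\lesssim n^{-8r}h^{-d}(nh^d)^2=o(n^{-4r}).$$
Also $\sum_QE(S_Q\mid\text{pilots})^2=O(h^d)=o(n^{-2r})$. Chebyshev's inequality now gives (i). Lyapunov's theorem gives (ii) when $\sigma>0$, and Chebyshev's inequality gives it when $\sigma=0$.

*Limits.* Convergence in total variation implies $L_1$ convergence of $g$, $bg$ and $pg$, and hence of $M$. By equicontinuity, $g$ converges uniformly. We have $\sup_x\int|K_Q(x,y)|^2dy\lesssim n^{2-2r}$. So $\sigma_n^2$ is Lipschitz in $M$ for the $L_1$ norm, uniformly in $n$, and it suffices to treat continuous $M$.

The polynomial projections in the $K_Q$ have total squared norm $O(k_J)=o(n^{2-2r})$, so they may be dropped. Both limits in (iii) are then limits of Riemann sums. ∎

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 1141–1177.

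Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* 20, 944–970.

Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* 6, 290–323.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35, 667–679.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 42–47.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Klemelä, J. (2006). Sharp adaptive estimation of quadratic functionals. *Probab. Theory Related Fields* 134, 539–564.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38, 737–743.

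McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016a). Technical report: Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:1601.05820.

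Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016b). Asymptotic normality of quadratic estimators. *Stochastic Process. Appl.* 126, 3733–3759.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45, 1951–1987.
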